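# Can More Rate Splitting Replace Repetition?

Claude

*Autonomous unpublished manuscript*

## An Achievable Rate Region for the Broadcast Channel with Cognitive Relays That Can Nearly Double Any Single-Letter Inner Bound with Transmitter-Side Auxiliaries

*Abstract*—Farsani's achievable rate region for the Broadcast Channel with Cognitive Relays (BCCR) is enlarged by letting the transmitters hold their inputs for several channel uses. We show that no single-letter refinement of the usual kind can recover the gain on all channels. The comparison covers every inner bound computed from an input-side distribution with $k$ auxiliary variables and from the joint entropies of one channel use. The auxiliaries may have arbitrarily large finite alphabets, but they must be independent of the outputs given the inputs. For each $k$, a finite BCCR is constructed on which the private rates of the new region nearly fill a rectangle. On this channel every such bound, even when applied to as many as $k$ channel uses, is nearly confined to the time-division triangle. The gain approaches a factor of two. This factor is optimal: whenever a positive common rate is achievable, the closure of Farsani's region contains the capacity region scaled by one half. The separation also holds for the two-user interference channel.

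## I. INTRODUCTION

A familiar way to improve an achievability scheme is to split the messages further, add codewords, and arrange them by superposition and binning. The resulting region has more auxiliary variables and more constraints, but it is still evaluated on one use of the channel. How far can this process go?

The BCCR is a natural place to ask, since it contains both the interference channel and the broadcast channel. Following Jiang, Marić, Goldsmith and Cui [4], Farsani [1] combined the Han-Kobayashi scheme [2] with Marton's scheme [3]. His region allows a common message and splits each private message into two parts. For private messages only, Rini, Tuninetti, Devroye and Goldsmith [5, Th. IV.1] gave a region that splits each message into four parts.

Both building blocks are now known to be suboptimal. Nair, Xia and Yazdanpanah [6] proved this for the Han-Kobayashi region, and Huang, Liu and Liu [7] proved it for Marton's region. These results concern particular formulas, and they leave open whether a better formula of the same kind exists. Agarwal [10] excluded a whole class of formulas, but for channels with memory and fixed auxiliary alphabets.

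In the other direction, exact descriptions with a fixed number of variables have been found. Li [8] gave one for general networks using nested quantifiers. Salek and Smith [9] gave one for the broadcast channel using a stationarity condition, unbounded alphabets, and auxiliaries generated from the channel outputs. Thus an impossibility result without cardinality bounds must depend on how the auxiliaries enter the formula.

In this paper, we consider auxiliaries generated on the transmitter side, as in [1]–[5], and prove the following:

✓ Holding the inputs gives an achievable region that contains the region of [1] and uses the same auxiliaries and message splitting. Whenever a positive common rate is achievable, no scheme gains more than a factor of two over [1] (Theorem 1).

✓ For every $k$, there is a BCCR on which the new region gains nearly this factor over *all* single-letter inner bounds with $k$ transmitter-side auxiliaries, and over their extensions to at most $k$ letters (Theorem 2).

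✓ The separation extends to the two-user interference channel and to the single-hop topologies that contain it (Theorem 3).

The new region lies within the multi-letter extensions of [1], and its achievability is immediate. The contribution is the comparison. We know of no earlier result that excludes all formulas of this kind without cardinality bounds.

Several tools are borrowed. Repeating a symbol while the interference pattern stays fixed is the principle of Jafar's blind interference alignment [11]. Lemma 1 uses the two-source extractors of Chor and Goldreich [12], and Lemma 2 is a version of privacy amplification [13]. The extremal set in Lemma 3 is analogous to the density-restoring step of Göös, Pitassi and Watson [14]. Carathéodory's theorem is the standard tool for bounding auxiliary alphabets [15]; here it is applied to the channel state instead.

Throughout, alphabets are finite, logarithms are binary, and $[n]=\{1,\dots,n\}$. Messages are independent and uniform, and achievability refers to the average error probability [15].

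## II. MAIN RESULTS

A BCCR is a memoryless channel $\mathbb P(y_1,y_2|x_1,x_B,x_2)$. The input $X_1$ is chosen knowing $M_1$, the input $X_2$ knowing $M_2$, and the input $X_B$ knowing $(M_0,M_1,M_2)$. Receiver $j$ decodes $(M_0,M_j)$. The capacity region is denoted by $\mathfrak C(\mathbb P)$.

We first recall [1, Th. 1]. Take a distribution

$$P_QP_{W_1U_1X_1|Q}P_{W_2V_2X_2|Q}P_{W_BU_BV_B|W_1U_1W_2V_2Q}P_{X_B|X_1X_2W_1U_1W_2V_2W_BU_BV_BQ}.\tag{1}$$

With all information terms conditioned on $Q$, put

$$\begin{aligned}
\eta_0&=I(U_1,V_2;W_B|W_1,W_2),&\eta_1&=I(V_2;U_B|U_1,W_1,W_2,W_B),\\
\theta_1&=I(U_1;W_B|W_1,W_2),&\eta_2&=I(U_1;V_B|V_2,W_1,W_2,W_B).
\end{aligned}$$

Consider nonnegative $R_0,R_{10},R_{11},R_{20},R_{22},B_0,B_1,B_2$ such that

$$\begin{aligned}
&B_0>\eta_0,\qquad B_0+B_1>\eta_0+\eta_1,\qquad B_0+B_2>\eta_0+\eta_2,\\
&B_0+B_1+B_2>\eta_0+\eta_1+\eta_2+I(U_B;V_B|U_1,V_2,W_1,W_2,W_B),\\
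&R_{11}+B_1<I(U_1,U_B;Y_1|W_1,W_2,W_B)+\theta_1,\\
&R(\mathcal S)+R_0+B_0+B_1<I(\mathcal S,W_B,U_B;Y_1|\mathcal S^c)+\theta_1 .
\end{aligned}\tag{2}$$

Here $\mathcal S$ runs over the six subsets of $\{W_1,U_1,W_2\}$ that contain $U_1$ whenever they contain $W_1$. These three variables carry the rates $R_{10},R_{11},R_{20}$, respectively, and $R(\mathcal S)$ is the total rate in $\mathcal S$. The last two lines are also imposed with the users exchanged, so that $(V_2,V_B)$ replaces $(U_1,U_B)$.

The region $\mathfrak R^F(\mathbb P)$ consists of all resulting triples $(R_0,R_{10}+R_{11},R_{20}+R_{22})$. By [1, Th. 1], it is contained in $\mathfrak C(\mathbb P)$.

Now let $\mathbb P^{[\ell]}$ be the channel obtained by holding all inputs for $\ell$ uses:

$$\mathbb P^{[\ell]}(y_1^\ell,y_2^\ell|x_1,x_B,x_2)=\prod_{t=1}^{\ell}\mathbb P(y_{1,t},y_{2,t}|x_1,x_B,x_2).$$

Its input alphabets are those of $\mathbb P$.

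***Theorem 1)*** *Define*

$$\mathfrak R^H(\mathbb P)\triangleq\overline{\operatorname{conv}}\ \bigcup_{\ell\ge1}\frac1\ell\,\mathfrak R^F(\mathbb P^{[\ell]}).\tag{3}$$

*Then $\mathfrak R^F(\mathbb P)\subseteq\mathfrak R^H(\mathbb P)\subseteq\mathfrak C(\mathbb P)$ for every BCCR. If some triple with $R_0>0$ is achievable, then also $\mathfrak C(\mathbb P)\subseteq2\,\overline{\mathfrak R^F(\mathbb P)}$.*

*Proof of Theorem 1)* The first inclusion is the case $\ell=1$. A length-$n$ code for $\mathbb P^{[\ell]}$ is a length-$n\ell$ code for $\mathbb P$, and $\mathfrak C(\mathbb P)$ is closed and convex. This gives the second inclusion.

For the last inclusion, convexity and the hypothesis let us restrict attention to achievable triples with $R_0>0$. By the cut-set bound [15], some input distribution satisfies

$$R_0\le I(X_B;Y_1|X_1,X_2),\qquad R_0+R_1\le I(X_1,X_B;Y_1|X_2).$$

A second input distribution satisfies the same bounds with the users exchanged. Use each with probability $1/2$. In the first case set $Q=(1,X_2)$, $U_1=X_1$, $U_B=X_B$. In the second set $Q=(2,X_1)$, $V_2=X_2$, $V_B=X_B$. In each case the remaining auxiliaries are constant.

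This distribution has the form (1), and all binning terms and $\theta_1,\theta_2$ vanish. Moreover,

$$I(U_B;Y_1|U_1,Q)\ge R_0/2,\qquad I(U_1,U_B;Y_1|Q)\ge(R_0+R_1)/2,$$

and likewise for receiver 2. Hence (2) holds for $\rho(R_0,R_1,R_2)$ whenever $0\le\rho<1/2$, with $R_{10}=R_{20}=0$ and small positive bin rates. ∎

Could a more elaborate single-letter design match (3)? To answer this, we define a class that includes such designs.

**Definition:** *Let $P$ be a distribution of $k$ auxiliaries $Z_1,\dots,Z_k$ and the inputs. Generate the outputs from the inputs through $\mathbb P$. Let $\mathbf h(P,\mathbb P)$ list the joint entropies of all subsets of the auxiliaries, inputs and outputs. An* inner bound of order $k$ *is a rule $\Phi$, which may depend on the channel alphabets, that assigns a set of rate tuples to each pair $(P,\mathbf h)$ so that*

$$\mathfrak R^\Phi(\mathbb P)\triangleq\bigcup_P\Phi\big(P,\mathbf h(P,\mathbb P)\big)\subseteq\mathfrak C(\mathbb P)\quad\text{for every channel }\mathbb P.$$

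*Its $r$-letter extension is $\frac1r\mathfrak R^\Phi(\mathbb P^{\otimes r})$.*

The assigned set may be empty, so any factorization or algebraic restriction on $P$ is allowed. The rule need not be linear, continuous or computable, and it may use any number of split rates. A bound of order $k$ also has every larger order. The region $\mathfrak R^F$ has order 8. The region of [5, Th. IV.1], placed in the plane $R_0=0$, has order 6.

***Theorem 2)*** *For every $k\ge1$ and $0<\gamma<1$, there are a finite BCCR $\mathbb P$, on which $R_0=1$ is achievable, and numbers $C_1,C_2>0$ with the following properties.*

*(a) The triple $(0,(1-\gamma)C_1,(1-\gamma)C_2)$ belongs to $\mathfrak R^H(\mathbb P)$, and every achievable triple has $R_j\le(1+\gamma)C_j$ for $j=1,2$.*

*(b) For every inner bound $\Phi$ of order $k$ and every $r\le k$, all triples in $\frac1r\mathfrak R^\Phi(\mathbb P^{\otimes r})$ satisfy*

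$$\frac{R_1}{C_1}+\frac{R_2}{C_2}\le1+\gamma.\tag{4}$$

Let us describe the idea. The signal of user 1 is masked by a hash of short pieces of the signal of user 2, which we call *keys*. The two inputs jointly select these pieces. Receiver 1 sees most keys, and a random state hides the rest. If the inputs are held, the selection stays fixed and the hidden values can be interpolated.

This works because the state takes many values. However, a fixed number of entropies cannot distinguish this channel from one whose state takes few values. On that channel some keys are never seen, and we prove that no code does much better than time division.

*Proof of Theorem 2)* The proof has four steps.

**Step 1: The channel.** Choose the following parameters in order.

1. Take $\varepsilon\le\gamma/11$ with $1/\varepsilon$ an integer. Put $g=k(2^{k+4}+1)$ and $q=g/\varepsilon$. Let $\mathcal G$ be the family of $g$-element subsets of $[q]$.
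2. Take a multiple $\ell$ of $1/\varepsilon$ with $|\mathcal G|e^{-2\varepsilon^2\ell}\le\varepsilon/2$. Put $d=(1-2\varepsilon)\ell$ and $\delta=\varepsilon/d$.
3. Take $N$ with $(1-1/|\mathcal G|)^{\delta N}\le\varepsilon$, and put $N'=|\mathcal G|^N$.
4. Take an integer $D\ge10N/(\varepsilon\delta^2)$. Put $\Delta=D^{NN'}$, $L=ND\Delta$ and $s_0=1+N\log\Delta$.
5. Take $m$ sufficiently large in terms of all these numbers. Let $\mathbb F$ be the field with $2^m$ elements, and put $C_1=Nm$ and $C_2=N'Lm$.

Form an array with $N$ rows and $N'$ columns, whose columns list all elements of $\mathcal G^N$. Number its cells column by column: the cell $(j,c)$ has number $i=(c-1)N+j$. Let $\Gamma_i\in\mathcal G$ be its entry, and put $w_i=L/D^i$. The smallest of these lengths is $ND$.

For $\xi\in\mathbb F^L$ and $s\in\mathbb Z_\Delta$, cut $\xi$ into $D^i$ consecutive pieces of length $w_i$. Let $\xi^{(i,s)}$ be the piece indexed by $s$ modulo $D^i$.

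The input $X_B$ is one bit. The input $X_1=u=(u_1,\dots,u_N)$ consists of polynomials of degree less than $d$ over $\mathbb F$. The input $X_2=v=(v_1,\dots,v_{N'})$ consists of polynomials of degree less than $d$ with coefficients in $\mathbb F^L$. Let $\mathcal U$ be the alphabet of one $u_j$, and $\mathcal V$ the alphabet of the whole $v$.

**Lemma 1:** *For large $m$, there is a map $\sigma:\mathcal U\times\mathcal V\to\mathbb Z_\Delta$ with the following property. Let $(V,O)$ be any random pair with $V\in\mathcal V$, let $\xi\in\mathbb F^L$ be a function of $(V,O)$, and let $i$ be a cell. Then, for all but fewer than $m^2$ values $a\in\mathcal U$,*

$$\frac{H(\xi^{(i,S)}|O,S)}{w_im}\ge\frac{H(\xi|O)}{Lm}-2\varepsilon,\qquad\text{where }S=\sigma(a,V).\tag{5}$$

*Proof of Lemma 1)* Draw the values of $\sigma$ independently and uniformly. Fix a product set in $\mathcal U\times\mathcal V$ with both sides of size $m^2$, and a value $s$. By Hoeffding's inequality, $s$ occurs there fewer than $(1-\varepsilon)m^4/\Delta$ times with probability at most $\exp(-2\varepsilon^2m^4/\Delta^2)$. There are $2^{O(m^3)}$ choices of the product set and $s$. For large $m$, we can therefore fix $\sigma$ for which this never happens.

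Suppose that (5) fails throughout a set $\mathcal K\subseteq\mathcal U$ of size $m^2$. Let $U$ be uniform on $\mathcal K$ and independent of $(V,O)$, and put $S=\sigma(U,V)$. Call $v$ *exceptional* if $\Pr\{\sigma(U,v)=s\}<(1-\varepsilon)/\Delta$ for some $s$. By the choice of $\sigma$, fewer than $\Delta m^2$ values are exceptional. Let $G$ be the event that $V$ is not exceptional. Then

$$H(\xi|O)\le1+\Pr(G)H(\xi|O,G)+\log(\Delta m^2).$$

On $G$, the law of $S$ given $(V,O)$ is a mixture with weight $1-\varepsilon$ on the uniform law. Condition on whether $G$ holds and this component is selected. By subadditivity over the $D^i$ pieces,

$$\begin{aligned}H(\xi^{(i,S)}|O,S)&\ge(1-\varepsilon)D^{-i}\Pr(G)H(\xi|O,G)\\&\ge D^{-i}H(\xi|O)-\varepsilon w_im-1-\log(\Delta m^2).\end{aligned}$$

Conditioning also on $U$ lowers the left side by at most $I(U;V,O,S)\le\log\Delta$. For large $m$ we have $1+\log(\Delta^2m^2)\le\varepsilon m$. Hence (5) holds on average over $\mathcal K$, a contradiction. ∎

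In each use, the channel draws independently and uniformly a point $\alpha\in\mathbb F$, a state $J\in[q]$, and an $N\times\sum_iw_i$ matrix $\beta$ over $\mathbb F$. A further symbol $J'\in[q]$ is set to 1; it will be used in Step 3. Define

$$\xi_c=v_c(\alpha),\qquad S_j=\sigma(u_j,v),\qquad K_i=\xi_c^{(i,S_j)}\quad\text{for the cell }i=(j,c).$$

Stack the keys $K_i$ into a vector $K$. Write $\Lambda=\beta K$, $\xi=(\xi_c)_c$ and $S=(S_j)_j$. The outputs are

$$\begin{aligned}Y_1&=\big(X_B,\ \alpha,\ \beta,\ J,\ J',\ S,\ (K_i:J\notin\Gamma_i),\ u(\alpha)+\Lambda\big),\\ Y_2&=(X_B,\ \alpha,\ \xi).\end{aligned}\tag{6}$$

Both receivers see $X_B$, so $R_0=1$ is achievable.

**Step 2: Proof of (a).** Take independent uniform inputs and hold them for $\ell$ uses. Consider the event that $\alpha_1,\dots,\alpha_\ell$ are distinct and that, for every $\Gamma\in\mathcal G$, at least $d$ of the states lie outside $\Gamma$. Since $\Pr\{J\in\Gamma\}=\varepsilon$, its complement has probability at most

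$$\ell^22^{-m}+|\mathcal G|e^{-2\varepsilon^2\ell}\le\varepsilon .$$

The event is independent of the inputs and is visible to receiver 1.

During the block $S$ is constant. Thus the successive values of each key are evaluations of one polynomial of degree less than $d$. On the event, receiver 1 sees at least $d$ of these values and interpolates the others. It then subtracts $\Lambda$ in every use and interpolates $u$. Receiver 2 interpolates $v$ whenever the points are distinct. Consequently,

$$I(X_j;Y_j^\ell|X_B)\ge(1-\varepsilon)dC_j>(1-3\varepsilon)\ell C_j,\qquad j=1,2.$$

Apply (2) to $\mathbb P^{[\ell]}$ with $U_1=X_1$, $V_2=X_2$, $W_B=X_B$, and the other auxiliaries constant. Take $R_0=R_{10}=R_{20}=0$ and small positive bin rates. The constraints reduce to $R_{jj}+B_j<I(X_j;Y_j^\ell|X_B)$ and $B_0+B_j<1$, so the required triple lies in $\mathfrak R^H(\mathbb P)$.

Given $X_2$ and the channel randomness, $Y_1$ takes at most $2^{C_1+s_0}$ values. Given $\alpha$, the output $Y_2$ takes at most $2^{C_2+1}$ values. Fano's inequality gives the upper bounds in (a) for large $m$.

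**Step 3: A channel with the same entropies and few states.** Fix $r\le k$ and a distribution $P$ of $k$ auxiliaries and the inputs of $\mathbb P^{\otimes r}$. For distributions $\nu,\nu'$ on $[q]^r$, modify $\mathbb P^{\otimes r}$ by drawing $J^r\sim\nu$ and $J'^r\sim\nu'$, independently of each other and of everything else. Call this channel $\mathbb P_{\nu,\nu'}$.

The entropy of a set of variables that omits $Y_1^r$ does not depend on $(\nu,\nu')$. There are $2^{k+4}$ sets $\mathcal Z$ that contain $Y_1^r$. For each of them,

$$H(\mathcal Z)=H(\nu)+H(\nu')+\sum_{z\in[q]^r}\nu(z)\,b_{\mathcal Z}(z),\tag{7}$$

where $b_{\mathcal Z}(z)=H(\mathcal Z|J^r=z,J'^r)$ does not depend on $(\nu,\nu')$.

By Carathéodory's theorem, some $\nu$ supported on at most $2^{k+4}+1$ points gives the sum in (7) the same value as the uniform distribution does, for every $\mathcal Z$. Choose $\nu'$ with $H(\nu')=r\log q-H(\nu)$. Then $\mathbf h(P,\mathbb P_{\nu,\nu'})=\mathbf h(P,\mathbb P^{\otimes r})$. The two channels have the same alphabets, and $\Phi$ is valid for both. Hence

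$$\Phi\big(P,\mathbf h(P,\mathbb P^{\otimes r})\big)\subseteq\mathfrak C(\mathbb P_{\nu,\nu'}).$$

The points in the support of $\nu$ involve at most $r(2^{k+4}+1)\le g$ states. These lie in one set $\Gamma^*\in\mathcal G$. Part (b) therefore follows from Lemma 3 below.

**Step 4: The converse for few states.** We first relate the entropy of the mask to that of any one key.

**Lemma 2:** *If $\beta$ is independent of $(K,O)$, then for every cell $i$,*

$$H(\beta K|O,\beta)\ge C_1\left(\frac{H(K_i|O)}{w_im}-\varepsilon\right).$$

*Proof of Lemma 2)* Two distinct vectors have the same image under $\beta$ with probability $2^{-C_1}$. Let $\pi=\Pr\{P(K_i|O)\le2^{-C_1}\}$. Jensen's inequality and $P(K|O)\le P(K_i|O)$ give

$$H(\beta K|O,\beta)\ge\mathbb E\big[-\log\big(P(K|O)+2^{-C_1}\big)\big]\ge\pi C_1-1.$$

Also $H(K_i|O)\le1+C_1+\pi w_im$, and $w_im\ge DC_1$. Thus $\pi\ge H(K_i|O)/(w_im)-2/D$. The lemma follows because $2/D+1/C_1\le\varepsilon$ for large $m$. ∎

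**Lemma 3:** *In (6), let $(J_t,J'_t)_{t\ge1}$ be any process independent of the messages and of $(\alpha_t,\beta_t)_{t\ge1}$. Suppose that all $J_t$ lie in a fixed $\Gamma^*\in\mathcal G$. Then every achievable triple satisfies $R_1/C_1+R_2/C_2\le1+11\varepsilon$.*

*Proof of Lemma 3)* Consider length-$n$ codes with vanishing error. By fixing $M_0$ and any encoder randomness at their best values, we may assume that the inputs are functions of $M_1$ and $M_2$. A set of times used as a subscript denotes the corresponding subsequence. The subscripts $<j$ and $<c$ denote all earlier rows and columns. We write $H_\mu$ and $I_\mu$ for quantities conditioned on $M_1=\mu$.

*(i) A partition of time.* Put $\Omega=(\alpha^n,J^n,J'^n)$ and $\Theta=(S^n,X_B^n)$, so that $\Theta$ takes at most $2^{ns_0}$ values. Let $K^{\rm vis}$ be the collection of all keys shown to receiver 1. Define

$$O_t=\big(\Omega,\Theta,K^{\rm vis},(\beta_{t'},\Lambda_{t'})_{t'\ne t}\big),\qquad\lambda_t(\mu)=\max_i\frac{H_\mu(K_{i,t}|O_t)}{w_im}\in[0,1].$$

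Round $\lambda_t(M_1)$ up to a multiple $\tau_t$ of $\varepsilon$. The vector $\tau$ is a function of $M_1$, and $H(\tau)\le n\log(1+1/\varepsilon)$.

For $A\subseteq[n]$ put

$$f(A)=\frac1{C_2}\sum_{c=1}^{N'}H(\xi_{c,A}|\Omega,\xi^n_{<c}).$$

Since $(\xi^n,\Omega)$ is independent of $M_1$, conditioning on $M_1$ or $\tau$ does not change $f$. For each value of $\tau$, choose $A$ to maximize $\sum_{t\in A}(\tau_t+4\varepsilon)-f(A)$, and let $T=[n]\setminus A$. Comparing $A$ with $\emptyset$ and with its supersets gives

$$f(A)\le\sum_{t\in A}(\tau_t+4\varepsilon),\tag{8}$$

$$f(A\cup T')-f(A)\ge\sum_{t\in T'}(\tau_t+4\varepsilon)\qquad\text{for all }T'\subseteq T.\tag{9}$$

*(ii) User 1 sends little during $T$.* We claim that

$$H(u_T|\tau)\le3\varepsilon nC_1.\tag{10}$$

Fix a value of $\tau$ and condition on it throughout this part. For $t\in T$, define

$$F_t=\{j:H(u_{j,t}|u_{<j,T})>\varepsilon m\},\qquad T'=\{t\in T:|F_t|\ge\delta N\}.$$

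Each $u_{j,t}$ has $dm$ bits, so

$$H(u_T)\le\sum_{t\in T}\sum_jH(u_{j,t}|u_{<j,T})\le|T'|Ndm+n\delta Ndm+nN\varepsilon m.$$

As $\delta d=\varepsilon$, it suffices to show that $|T'|\le\delta n$.

For $t\in T'$ and a column $c$, put

$$\Pi_{c,t}=\big(\Omega,\ \xi^n_{<c},\ \xi_{c,A},\ \xi_{c,T'\cap[t-1]}\big),\qquad h_{c,t}=\frac{H(\xi_{c,t}|\Pi_{c,t})}{Lm}\in[0,1].$$

The chain rule and (9) give

$$\sum_{t\in T'}\frac1{N'}\sum_ch_{c,t}=f(A\cup T')-f(A)\ge\sum_{t\in T'}(\tau_t+4\varepsilon).\tag{11}$$

Call a cell $i=(j,c)$ *hidden* if $\Gamma_i=\Gamma^*$. Its key is never shown. For such a cell define

$$\begin{aligned}\Psi^-&=\big(K_{(j',c),t'}:j'<j,\ t'\in T\big),\\ \Psi^+&=\big(\Theta,\ \beta^n,\ \Lambda^n,\ (K_{i',t'}:i'>i,\ t'\in[n])\big).\end{aligned}$$

Then $O_t$ is a function of $(\Pi_{c,t},\Psi^-,\Psi^+)$. Indeed, $\Pi_{c,t}$ and $\Theta$ determine all keys in earlier columns, as well as the keys in column $c$ at times in $A$. Every other visible key belongs to $\Psi^-$ or $\Psi^+$.

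For $t\in T'$, introduce the nonnegative error term

$$e_{i,t}(\mu)=\frac{I_\mu(\xi_{c,t};\Psi^-|\Pi_{c,t})}{Lm}+\frac{I_\mu(\xi_{c,t};\Psi^+|\Pi_{c,t},\Psi^-)}{w_im}.$$

The key lengths decrease geometrically. Thus $\sum_{i'}w_{i'}\le2L/D$ and $N+\sum_{i'>i}w_{i'}\le2w_i/D$. Also $s_0\le w_im/D$ for large $m$. Since $\beta^n$ is independent of the messages and $\Omega$, the chain rule yields

$$\sum_{t\in T'}e_{i,t}(\mu)\le\frac{H_\mu(\Psi^-)}{Lm}+\frac{H_\mu(\Psi^+|\beta^n)}{w_im}\le\frac{2n}D+\frac{3n}D=\frac{5n}D.\tag{12}$$

Now let $t\in T'$ and suppose that $j\in F_t$. Given $M_1=\mu$, the joint law of $(v_t,\Pi_{c,t},\Psi^-)$ depends on $\mu$ only through $u_{<j,T}$. Apply Lemma 1 with $V=v_t$, $O=(\Pi_{c,t},\Psi^-)$ and $\xi=\xi_{c,t}$. It gives a list of fewer than $m^2$ values of $u_{j,t}$ for which (5) may fail, and this list is determined by $u_{<j,T}$.

Let $p$ be the probability that $u_{j,t}$ lies outside the list. Then

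$$\varepsilon m<H(u_{j,t}|u_{<j,T})\le1+2\log m+p\,dm,$$

so $p\ge\delta/2$ for large $m$. For every $\mu$ in this event,

$$\begin{aligned}
\tau_t&\ge\frac{H_\mu(K_{i,t}|\Pi_{c,t},\Psi^-,\Psi^+)}{w_im}\\
&\ge\frac{H_\mu(K_{i,t}|\Pi_{c,t},\Psi^-,S_{j,t})-I_\mu(\xi_{c,t};\Psi^+|\Pi_{c,t},\Psi^-)}{w_im}\\
&\ge h_{c,t}-2\varepsilon-e_{i,t}(\mu).
\end{aligned}$$

The first line uses the definition of $\lambda_t$. The second holds because $S_{j,t}$ is part of $\Psi^+$ and $K_{i,t}$ is a function of $(\xi_{c,t},S_{j,t})$. The third follows from (5). Since $e_{i,t}\ge0$ and $p\ge\delta/2$, we obtain

$$h_{c,t}\le\tau_t+2\varepsilon+\frac2\delta\,\mathbb E\,e_{i,t}(M_1).\tag{13}$$

Fix $t\in T'$. The fraction of columns that have no hidden cell in any row of $F_t$ is $(1-1/|\mathcal G|)^{|F_t|}\le\varepsilon$. For these columns use $h_{c,t}\le1$, and for the others use (13). Sum over $t\in T'$ and apply (12) to each of the at most $NN'$ hidden cells. This gives

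$$\sum_{t\in T'}\frac1{N'}\sum_ch_{c,t}\le\sum_{t\in T'}(\tau_t+3\varepsilon)+\frac{10Nn}{\delta D}.$$

Comparison with (11) shows that $|T'|\le10Nn/(\varepsilon\delta D)\le\delta n$. This proves (10).

*(iii) The two rates.* Write $E_t=u_t(\alpha_t)+\Lambda_t$. The output $Y_1^n$ is determined by the following three groups of variables:

$$(\tau,u_T),\qquad(\Omega,\beta^n,\Theta,K^{\rm vis},\Lambda_T),\qquad E_A.$$

We bound the information about $M_1$ in each group, given the preceding groups.

By (10), the first group contributes at most $n\log(1+1/\varepsilon)+3\varepsilon nC_1$.

Given $\tau$, the second group is a function of $\Theta$ and $(M_2,\Omega,\beta^n)$. The latter triple is independent of $M_1$, so this group contributes at most $ns_0$.

For the third group, bound the conditional entropy of $E_A$ by $C_1\mathbb E|A|$. Once $M_1=\mu$ is also given, the entropy that remains is

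$$H_\mu(\Lambda_A|\Omega,\beta^n,\Theta,K^{\rm vis},\Lambda_T)\ge\sum_{t\in A}H_\mu(\Lambda_t|O_t,\beta_t)\ge C_1\sum_{t\in A}(\lambda_t(\mu)-\varepsilon),$$

by Lemma 2. For large $m$ we have $s_0+\log(1+1/\varepsilon)\le\varepsilon C_1$. Fano's inequality therefore gives

$$\frac{R_1}{C_1}\le\frac1n\,\mathbb E\sum_{t\in A}\big(1-\lambda_t(M_1)\big)+5\varepsilon+o(1).\tag{14}$$

Given $(M_1,\Omega,\beta^n)$, both output sequences are functions of $(\xi^n,\Theta)$. Hence

$$nR_2\le H(\xi^n|\Omega)+ns_0+o(n)=C_2f([n])+ns_0+o(n).$$

Use $f([n])\le f(A)+|T|$, then (8) and $\tau_t\le\lambda_t(M_1)+\varepsilon$. Averaging over $M_1$ gives

$$\frac{R_2}{C_2}\le\frac1n\,\mathbb E\Big[|T|+\sum_{t\in A}\lambda_t(M_1)\Big]+6\varepsilon+o(1).\tag{15}$$

Add (14) and (15), use $|A|+|T|=n$, and let $n\to\infty$. This proves Lemma 3 and completes the proof of Theorem 2. ∎

**Corollary:** *Let $\mathfrak R$ be the closed convex hull of $\mathfrak R^F$ and any fixed finite collection of finite-letter extensions of inner bounds of finite order. For example, the collection may include [5, Th. IV.1] and its two-letter extension. Among BCCRs on which a positive common rate is achievable, the least constant $\rho$ for which $\mathfrak R^H\subseteq\rho\,\mathfrak R$ always holds is exactly 2.*

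*Proof of Corollary)* Theorem 1 shows that $\rho=2$ suffices. Take $k$ at least as large as all the orders and numbers of letters involved. Inequality (4) is preserved under closed convex hulls. Part (a) of Theorem 2 then forces $\rho\ge2(1-\gamma)/(1+\gamma)$ for every $0<\gamma<1$. ∎

**Remark:** *The channel in Theorem 2 depends on $k$ and $\gamma$, and its alphabets are very large. It has $C_2\gg C_1$, so the factor of two concerns the scaling of the region and the weighted sum in (4), not the unweighted sum rate. We do not claim that $\mathfrak R^H$ is the capacity region of every BCCR.*

## III. EXTENSION TO OTHER SINGLE-HOP TOPOLOGIES

The bit $X_B$ served only to make a common rate available and the strict inequalities in (2) feasible. The separation itself needs much less structure.

Consider a single-hop topology with $n_{\rm T}$ transmitters and $n_{\rm R}$ receivers. Each message is known to a specified nonempty set of transmitters and is demanded by a specified nonempty set of receivers. Inner bounds of order $k$ are defined as before.

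***Theorem 3)*** *Suppose that there are two messages $M_1,M_2$ such that one transmitter knows $M_1$ but not $M_2$, another knows $M_2$ but not $M_1$, and some receiver demands $M_1$ but not $M_2$. For every $k\ge1$ and $0<\gamma<1$, there are a finite channel with this topology and $C_1,C_2>0$ such that:*

*(a) the rates $R_j=(1-\gamma)C_j$, $j=1,2$, with all other rates zero, are achievable by holding the inputs and treating interference as noise;*

*(b) every $r$-letter extension, $r\le k$, of an inner bound of order $k$ satisfies (4).*

*In particular, for every inner bound of finite order there is a two-user interference channel whose capacity region is strictly larger than the closed convex hull of that bound.*

*Proof of Theorem 3)* Repeat Step 1 with $g=k(2^{k+n_{\rm T}+n_{\rm R}}+1)$ and with $X_B$ constant. Give the two specified transmitters the inputs $u$ and $v$, and give all others a single input symbol. The specified receiver observes $Y_1$, and every other receiver observes $(Y_1,Y_2)$.

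The mutual information bounds in Step 2 are unchanged. Independent random codes on the held channel, each decoded with the other treated as noise, give (a).

In Step 3, every set of variables that contains an output has entropy of the form (7). There are at most $2^{k+n_{\rm T}+n_{\rm R}}$ such sets, so the new value of $g$ suffices. After the other messages are fixed, Lemma 3 applies, because its proof uses only that $M_1$ is decodable from $Y_1^n$ and that $M_2$ is decodable from $(Y_1^n,Y_2^n)$. This gives (b). ∎

Theorem 3 does not cover the broadcast channel or the cognitive interference channel. In those networks a transmitter knows both messages and can control the selection of the keys, so our converse does not apply.

## CONCLUSION

Holding the inputs enlarges Farsani's region for the BCCR by a factor that can approach two. This is the largest gain possible on channels that support a common message. The same gain can be obtained over any fixed single-letter inner bound with finitely many transmitter-side auxiliaries, whatever its rate splitting and auxiliary alphabet sizes. An exact formula for the BCCR, or for the two-user interference channel, must therefore use more about the channel than the entropies available to such bounds. Whether the same is true of the broadcast channel is not settled here.
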